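\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\pR}{\mathscr{R}}
\newcommand{\pS}{\mathscr{S}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\Attr}{\mathsf{Attr}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\ex}{\mathsf{exit}}
\newcommand{\bestExit}{\mathsf{bestExit}}
\newcommand{\DEF}{\textnormal{\textsf{DEFLATE}}}

\title{A Short Convergence Proof for Value and Strategy Iteration
with Corrected Exits on Concurrent Stochastic Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
We study finite concurrent stochastic games with reachability and safety
objectives. To obtain a stopping criterion for value iteration, Eisentraut,
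K\v{r}et\'insk\'y and Rotar proposed to approximate the reachability value
from above by deflating end components. Grobelna, K\v{r}et\'insk\'y and
Weininger showed that this algorithm need not converge, and proved
convergence for a more involved deflation. We show that it is enough to
change one definition in the original algorithm: when an exit is evaluated,
the safety player commits to a distribution first, and the opponent answers
with a move that leaves. With this change the original convergence theorem
holds for all finite games, and it follows from three short lemmas. The same
lemmas give a strategy iteration whose values converge to the safety value
from below.
\end{abstract}

\section{Introduction}

In a \emph{concurrent stochastic game}~\cite{AHK98}, two players move a token
on a finite graph. In each round they pick moves at the same time, and the
pair of moves determines the distribution of the next state. Player~$\pR$
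wants to reach a target, and player~$\pS$ wants to avoid it forever. Such a
game has a value~\cite{Everett}, which may be irrational~\cite{AM04}.

\emph{Value iteration} (VI) approaches the reachability value from
below~\cite{AM04}, and so does \emph{strategy iteration} (SI) for
player~$\pR$~\cite{CAH13}. To know when to stop, one wants a second sequence
that approaches the value from above. Starting VI from above does not provide
one. The states of an \emph{end component} (EC), a set in which the play can
remain forever, may keep confirming each other's overestimates.

Eisentraut, K\v{r}et\'insk\'y and Rotar~\cite{EKR19} address this by
\emph{deflating}: after each step of VI, they lower the estimates in an EC to
the value of its best exit. Their main theorem~\cite[Theorem~3]{EKR19} says
that the resulting upper bounds converge to the value, and equal it if they
ever repeat. With the exit value defined there, this is false, as Grobelna,
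K\v{r}et\'insk\'y and Weininger discovered~\cite{GKW25}; see
Example~\ref{ex:hide}. Every proof must therefore modify the algorithm. The
solution of~\cite{GKW25} develops weak dominance between sets of strategies,
hazardous and trapping strategies, and a recursive hierarchy of bloated ECs,
and it bases a new deflation on them.

\paragraph{Our Approach.}
We keep both procedures of~\cite{EKR19} and replace only the formula for the
exit value. There, $\pR$ chooses a distribution that leaves against every
reply. Here, $\pS$ chooses a distribution first, and $\pR$ then chooses among
the moves that leave against it.

With this order, an exit value comes with a distribution of $\pS$ that
enforces it, so deflating is sound. For convergence, we fix a locally optimal
strategy of $\pS$ and look at the states where the limit exceeds the value
most. This is an argument about a single player, and it produces an EC whose
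exits are all too low. The algorithm need not identify that EC. Exit values
can only decrease when the set grows, so deflating the surrounding maximal EC
lowers it far enough. We need no classification of strategies or of ECs, and
no monotonicity or continuity of the deflation procedure.

We obtain the following for every finite game.
\begin{itemize}
\item With the corrected exit value, both parts of the main theorem
of~\cite{EKR19} hold (Theorem~\ref{thm:main}). This gives an anytime VI
algorithm with a stopping criterion.
\item With a corresponding strategy update, the values of SI for $\pS$
converge monotonically to the safety value, and every accumulation point of
the strategies is optimal (Theorem~\ref{thm:si}).
\end{itemize}
Beyond the minimax theorem, the proof of Theorem~\ref{thm:main} uses only the
convergence of VI from below. We prove no rate of convergence. Our exact exit
value at a state takes one linear program per nonempty set of moves of $\pS$
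at that state. Remark~\ref{rem:bisect} avoids this enumeration if only
convergence is required.

\paragraph{Further Related Work.}
Convergent upper bounds for Markov decision processes are due
to~\cite{BCC14,HM18}. Deflating was introduced for turn-based games
in~\cite{KKKW18}. The closest works to ours are~\cite{EKR19}, from which we
take the algorithms, and~\cite{GKW25}, which already establishes that a
convergent deflation exists for concurrent games. Our contribution is the
corrected exit value and the short proof. We make no claim about the operator
of~\cite{GKW25}.

Examining the states of largest error is a classical
technique~\cite[Theorem~10.19]{BK08}. It is used
in~\cite{KKKW18,EKR19,GKW25}, and is called maximality inheritance
in~\cite{PTH25}, which also gives a related Dijkstra-type computation of upper
bounds for turn-based games. Escaping from a non-least fixpoint by lowering it
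is studied in general settings in~\cite{AGG08,BEKP21}.

The safety SI of~\cite{CAH09} does not always converge to the value. The
preprint~\cite{CAH12} treats a modified version, with a non-local step that is
also exponential in the number of moves. The journal version~\cite{CAH13}
treats safety in turn-based games. A recent preprint~\cite{ACIT26}
approximates the values of concurrent games in polynomial time, by discounting
and a search procedure that is different from VI and SI.

\section{Stochastic Games}

\begin{definition}[Concurrent Game]
A \emph{concurrent game} consists of a finite set $S$ of states, nonempty
finite sets $\Gamma_\pR(s)$ and $\Gamma_\pS(s)$ of moves for each state $s$,
and a distribution $T(s,a,b)$ over $S$ for all $s\in S$,
$a\in\Gamma_\pR(s)$ and $b\in\Gamma_\pS(s)$.
\end{definition}

Throughout, $a$ ranges over $\Gamma_\pR(s)$, and $y$ ranges over the
distributions on $\Gamma_\pS(s)$. We set $T(s,a,y)=\sum_b y(b)\,T(s,a,b)$ and
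write $\Post(s,a,y)$ for its support. The move $a$ \emph{leaves} a set $X$
against $y$ if $\Post(s,a,y)\not\subseteq X$.

\paragraph{Semantics.}
A \emph{strategy} assigns to each state a distribution over the player's moves
there. As in~\cite{EKR19}, we use only these memoryless strategies, which
suffice for our objectives. Strategies $\rho$ of $\pR$ and $\sigma$ of $\pS$
induce a Markov chain on $S$, with probability measure
$\mathbb{P}^{\rho,\sigma}_s$ on the plays from $s$. When $s$ is clear, we
write $\sigma$ for $\sigma(s)$.

\paragraph{Reachability and Safety Objectives.}
Let $S$ be partitioned into $\Reach$ and $\Safe$. The reachability value and
the value against a fixed $\sigma$ are
\[
v(s)=\sup_\rho\inf_\sigma\mathbb{P}^{\rho,\sigma}_s(\Diamond\Reach),
\qquad
v_\sigma(s)=\sup_\rho\mathbb{P}^{\rho,\sigma}_s(\Diamond\Reach).
\]
Thus $\sigma$ guarantees safety with probability $1-v_\sigma$. By
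determinacy~\cite{Everett}, the safety value is $1-v$. We call $\sigma$
\emph{optimal} if $v_\sigma=v$.

The set $W=\{s\mid v(s)=0\}$ can be computed by a graph
algorithm~\cite{AHK98}. As usual, we make all states in $\Reach\cup W$
absorbing, which does not change $v$. Let $N=S\setminus(\Reach\cup W)$.

\paragraph{End Components.}
An \emph{end component} is a bottom strongly connected component of the Markov
chain induced by some pair $\rho,\sigma$. It may be a singleton. Let
$\mathcal{M}$ be the set of inclusion-maximal ECs contained in $N$. Every EC
in $N$ lies in a member of $\mathcal{M}$, since an EC with an absorbing state
has no other state.

\section{Value Iteration}

A \emph{valuation} is a map $u\colon S\to[0,1]$ that is $1$ on $\Reach$ and
$0$ on $W$. Valuations are compared pointwise. Let
\[
u(s,a,y)=\sum_{t\in S}T(s,a,y)(t)\,u(t),
\qquad
\Pre(u)(s)=\min_y\max_a u(s,a,y).
\]
By the minimax theorem, $\Pre(u)(s)$ is the value of the one-step matrix game
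at $s$. The operator $\Pre$ maps valuations to valuations. For $\delta\ge0$,
the inequality $u\le w+\delta$ implies $\Pre(u)\le\Pre(w)+\delta$. In
particular, $\Pre$ is monotone and continuous.

\subsection{Lower Bound}\label{sec:lower}

Let $L^0$ be the indicator function of $\Reach$, and let $L^{k+1}=\Pre(L^k)$.

\begin{theorem}[{\cite[Theorem~1]{AM04}}]\label{thm:lower}
In every concurrent game with absorbing target states, $L^k$ increases to $v$.
\end{theorem}

Call a valuation $u$ \emph{inductive} if $\Pre(u)\le u$. Such a $u$ satisfies
$L^k\le u$ for all $k$, by induction. With Theorem~\ref{thm:lower} and
continuity, we get
\begin{equation}\label{eq:least}
v=\Pre(v),\qquad\text{and}\qquad v\le u\ \text{ for every inductive }u.
\end{equation}

\subsection{Upper Bound}

\paragraph{Na\"ive Definition.}
Let $U^0$ be $0$ on $W$ and $1$ elsewhere. This is the largest valuation, so
it is inductive. In the absence of ECs, iterating $\Pre$ from it is enough.

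\begin{theorem}\label{thm:noec}
If $N$ contains no EC, then $\Pre^k(U^0)$ converges to $v$.
\end{theorem}

This is the case $\mathcal{M}=\emptyset$ of Theorem~\ref{thm:main} below.

\paragraph{Bounded Value Iteration.}
Algorithm~\ref{alg:bvi} follows each application of $\Pre$ to the upper bound
by a call of \DEF{} (Algorithm~\ref{alg:deflate}) on every maximal EC, in a
fixed order. We write $F$ for this whole update, so that $U^{k+1}=F(U^k)$.

\begin{algorithm}[ht]
\caption{Bounded value iteration with precision $\varepsilon>0$}
\label{alg:bvi}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
  \State $L^{k+1}:=\Pre(L^k)$;\quad $U^{k+1}:=\Pre(U^k)$
  \For{$C\in\mathcal{M}$}
    \State $U^{k+1}:=\DEF(U^{k+1},C)$
  \EndFor
  \State stop if $U^{k+1}-L^{k+1}\le\varepsilon$ or $U^{k+1}=U^k$ or
         $L^{k+1}=L^k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimality of Upper Bound]\label{thm:main}
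Let exits be evaluated as in Definition~\ref{def:exit}. In every finite
concurrent game, the sequence $U^{k+1}=F(U^k)$ satisfies
$v\le U^{k+1}\le U^k$ for all $k$, and:
\begin{enumerate}
\item if $U^{k+1}=U^k$ for some $k$, then $U^k=v$;
\item $\lim_{k\to\infty}U^k=v$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Sketch.}
Deflating preserves inductivity (Lemma~\ref{lem:sound}), so $U^k$ decreases to
a fixpoint $w\ge v$ of $\Pre$. If $w\ne v$, then on some EC the best exit is
strictly below $w$ (Lemma~\ref{lem:ec}). For large $k$, deflating pushes $U^k$
below $w$ on this EC (Lemma~\ref{lem:peel}), which is impossible. The full
proof is in Appendix~\ref{app:vi}.

\medskip
Hence Algorithm~\ref{alg:bvi} terminates. When it stops, either its two bounds
enclose $v$ within $\varepsilon$, or the bound that repeated equals $v$.

\paragraph{Theoretical Foundation of Deflating.}
In~\cite[Eq.~(5)]{EKR19}, the exit value of $X$ at $s$ is the supremum of the
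one-step payoffs that $\pR$ can guarantee with certain distributions. These
must leave $X$ with positive probability against every reply, and they may not
use a move that stays in $X$ against all replies. The following variant of the
game Hide-Run-or-Slip~\cite{GKW25} shows why this fails.

\begin{example}\label{ex:hide}
There are a target, a losing sink, and a state $s$ with these transitions:
\[
\begin{array}{c|cc}
 & \text{throw} & \text{wait}\\\hline
\text{hide} & \text{target} & s\\
\text{run} & \text{sink} & \quad\frac12\,\text{target}+\frac12\,\text{sink}
\end{array}
\]
Player $\pR$ picks the row. If $\pS$ always waits, the target is reached with
probability at most $1/2$. If $\pR$ mixes uniformly, it is reached with
probability $1/2$. So $v(s)=1/2$.

Hiding gives $\Pre(U^0)(s)=1$. For each $0<p<1$, running with probability $p$
counts as an exit from $\{s\}$ in~\cite{EKR19}, and it guarantees $1-p$ with
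respect to $U^0$. The supremum is $1$, so $U^1=U^0\ne v$. Both parts of the
theorem fail for that exit value.
\end{example}

In the example, hiding leaves only if $\pS$ throws, which $\pS$ need not do.
We therefore let the choice of $\pS$ decide which moves count as exits.

\begin{definition}[Exit Value]\label{def:exit}
For a valuation $u$, a nonempty set $X\subseteq N$ and any state $s\in S$, let
\[
\ex^u_X(s)=\min_y\ \max\{\,u(s,a,y)\mid a\text{ leaves }X\text{ against }y\,\},
\]
where $\max\emptyset=0$. Let $\bestExit^u(X)=\max_{s\in X}\ex^u_X(s)$.
\end{definition}

In Example~\ref{ex:hide}, only running leaves $\{s\}$ against waiting. The
exit value is now $1/2$, and $U^1=v$.

\paragraph{Algorithmically Deflating.}
The minimum in Definition~\ref{def:exit} is attained and can be computed by
linear programming. For nonempty $D\subseteq\Gamma_\pS(s)$, consider the
one-step matrix game restricted to the columns in $D$ and to the rows that
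leave $X$ against some column in $D$. Let $m_D$ be its value, or $0$ if it has
no rows. The inner maximum in the definition is at least $m_D$ if $y$ has
support $D$. It is at most $m_D$ if $y$ is optimal in the restricted game.
Hence $\ex^u_X(s)=\min_D m_D$.

For $B\subseteq X$, the \emph{attractor} $\Attr(B)$ arises from $B$ by
repeatedly adding a state of $X$ at which some move of $\pR$ leads surely into
the current set, whatever $\pS$ plays. Algorithm~\ref{alg:deflate} is the
deflation procedure of~\cite{EKR19} with the new exit value. It terminates
because each round removes at least one state from $X$.

\begin{algorithm}[ht]
\caption{$\DEF(u,C)$}
\label{alg:deflate}
\begin{algorithmic}[1]
\State $X:=C$
\While{$X\ne\emptyset$}
  \State $c:=\bestExit^u(X)$
  \State $B:=\Attr(\{s\in X\mid \ex^u_X(s)=c\})$
  \State $u(s):=\min(u(s),c)$ for all $s\in X$
  \State $X:=X\setminus B$
\EndWhile
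\State \Return $u$
\end{algorithmic}
\end{algorithm}

\section{Strategy Iteration}

Every strategy $\sigma$ gives an upper bound $v_\sigma\ge v$, computable by
solving a Markov decision process. Algorithm~\ref{alg:si} improves $\sigma$ by
applying $F$ to this bound and switching at the states where the bound drops.
Unlike~\cite{EKR19}, we choose the new strategy once, after all deflations.

\begin{algorithm}[ht]
\caption{Strategy iteration for $\pS$, from an arbitrary strategy $\sigma^0$}
\label{alg:si}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
  \State $u^k:=v_{\sigma^k}$;\quad $f^k:=F(u^k)$;\quad
         $\sigma^{k+1}:=\sigma^k$
  \For{each $s$ with $f^k(s)<u^k(s)$}
    \State $\sigma^{k+1}(s):=$ a distribution $y$ that minimises
           $\max_a f^k(s,a,y)$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:si}
In every finite concurrent game, the safety guarantees $1-v_{\sigma^k}$ of
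Algorithm~\ref{alg:si} are non-decreasing and converge to the safety value. If
$\sigma^{k+1}=\sigma^k$, then $\sigma^k$ is optimal. Every accumulation point
of $(\sigma^k)$ is optimal. In particular, the limit is optimal if it exists.
\end{theorem}

\noindent\emph{Proof Sketch.}
The switch ensures $u^{k+1}\le F(u^k)$, and the convergence proof for VI needs
only this inequality. The full proof is in Appendix~\ref{app:si}.

\medskip
The statement in~\cite[Theorem~4]{EKR19} presupposes that the strategies have
a limit. We do not claim that they do, and the stopping criterion does not
need it. Run Algorithm~\ref{alg:si} beside any sequence that converges to $v$
from below, such as $L^k$ or the values of the reachability SI
of~\cite{CAH13}. The two bounds eventually differ by at most $\varepsilon$,
and then $\sigma^k$ is $\varepsilon$-optimal.

\section{Conclusion and Future Work}

Letting the safety player commit first in the exit value repairs the bounded
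value iteration of~\cite{EKR19}. One short argument then gives convergence for
VI and for a matching SI. An experimental comparison with~\cite{GKW25} remains
to be done.

\appendix

\section{Correctness Proof for Value Iteration}\label{app:vi}

\subsection{Deflating Is Sound}

\begin{lemma}\label{lem:sound}
Let $u$ be inductive, $\emptyset\ne X\subseteq N$ and $c\ge\bestExit^u(X)$.
Let $u'$ be $\min(u,c)$ on $X$ and $u$ elsewhere. Then $u'$ is inductive.
\end{lemma}

\begin{proof}
We have $\Pre(u')\le\Pre(u)\le u$, so it remains to show $\Pre(u')(s)\le c$
for $s\in X$. Let $y$ attain $\ex^u_X(s)$. If $a$ leaves $X$ against $y$, then
$u'(s,a,y)\le u(s,a,y)\le c$. Otherwise $u'(s,a,y)\le c$ because $u'\le c$
on~$X$. \qed
\end{proof}

If $u$ is inductive, so is $\Pre(u)$, by monotonicity. Applying the lemma to
each round of \DEF{} gives, for inductive $u$,
\begin{equation}\label{eq:F}
F(u)\text{ is inductive}\qquad\text{and}\qquad F(u)\le\Pre(u)\le u.
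\end{equation}

\subsection{The Limit Is the Value}

The first lemma finds an EC on which a wrong fixpoint can be lowered.

\begin{lemma}\label{lem:ec}
Let $w\ne v$ be a valuation with $w=\Pre(w)$. Then there is an EC
$Z\subseteq N$ such that $\bestExit^w(Z)<w(s)$ for all $s\in Z$.
\end{lemma}

\begin{proof}
By~\eqref{eq:least}, $d=\max_s(w(s)-v(s))$ is positive. Among the states where
$w-v=d$, let $Y$ consist of those where $w$ is largest. Then $Y\subseteq N$,
and $w$ is a positive constant on $Y$.

Since $v=\Pre(v)$, there is a strategy $\sigma$ with $v(s,a,\sigma)\le v(s)$
for all $s,a$. Call $a$ \emph{good} at $s$ if $w(s,a,\sigma)\ge w(s)$. Since
$w=\Pre(w)$, every state has a good move. If $a$ is good at $s\in Y$, then
\[
w(s)\le w(s,a,\sigma)\le v(s,a,\sigma)+d\le v(s)+d=w(s),
\]
so equality holds throughout. The second equality forces $w-v=d$ on
$\Post(s,a,\sigma)$. Hence $w\le w(s)$ on this set, by the choice of $Y$. The
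first equality then forces $w=w(s)$ on it. Thus
$\Post(s,a,\sigma)\subseteq Y$.

Let $\rho$ choose uniformly among the good moves. The Markov chain of
$\rho,\sigma$ never leaves $Y$, so it has a bottom strongly connected
component $Z\subseteq Y$. This is an EC. At $s\in Z$, no good move leaves $Z$
against $\sigma$. Taking $y=\sigma(s)$ in Definition~\ref{def:exit} therefore
gives $\ex^w_Z(s)<w(s)$; this also holds if no move leaves, as $w(s)>0$. The
claim follows because $w$ is constant on $Z$. \qed
\end{proof}

The next lemma shows that \DEF{} lowers this EC without knowing it. We use two
immediate consequences of Definition~\ref{def:exit}. For $\delta\ge0$,
\begin{align}
&\ex^w_Z\le\Pre(w),\label{eq:belowpre}\\
&\ex^u_X\le\ex^w_Z+\delta
\quad\text{if }Z\subseteq X\text{ and }u\le w+\delta.\label{eq:mono}
\end{align}
The first holds because the maximum is over fewer moves. The second holds
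because a move that leaves $X$ against $y$ also leaves $Z$ against $y$.

\begin{lemma}\label{lem:peel}
Let $u,w$ be valuations with $w=\Pre(w)$ and $u\le w+\delta$, where
$\delta\ge0$. If $\emptyset\ne Z\subseteq C\subseteq N$, then
$\DEF(u,C)\le\bestExit^w(Z)+\delta$ on $Z$.
\end{lemma}

\begin{proof}
Consider the first round in which $B$ meets $Z$. At its start, $Z\subseteq X$,
and still $u\le w+\delta$ because $u$ only decreases. This round makes
$u\le c$ on $Z$, so it suffices to show $c-\delta\le\bestExit^w(Z)$.

Suppose not. Then $Y=\{s\in S\mid\ex^w_Z(s)\ge c-\delta\}$ is disjoint from
$Z$. By~\eqref{eq:mono}, $Y$ contains every state with $\ex^u_X(s)=c$.
By~\eqref{eq:belowpre}, $w\ge c-\delta$ on $Y$. Hence, if a move $a$ at a
state $s$ leads surely into $Y$, then against every $y$ it leaves $Z$ and has
$w(s,a,y)\ge c-\delta$, so that $s\in Y$. The attractor $B$ therefore lies in
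$Y$. This contradicts $B\cap Z\ne\emptyset$. \qed
\end{proof}

\begin{proposition}\label{prop:conv}
Let $u^0,u^1,\dots$ be inductive valuations with $u^{k+1}\le F(u^k)$ for all
$k$. Then $u^k$ decreases to $v$. If $u^{k+1}=u^k$ for some $k$, then $u^k=v$.
\end{proposition}

\begin{proof}
By~\eqref{eq:F}, $u^{k+1}\le\Pre(u^k)\le u^k$. So $u^k$ decreases to a
valuation $w$, and $w=\Pre(w)$ by continuity. Suppose $w\ne v$. Take $Z$ from
Lemma~\ref{lem:ec} and $C\in\mathcal{M}$ with $Z\subseteq C$, and let
$\delta_k=\max_s(u^k(s)-w(s))$. In the computation of $F(u^k)$, the valuation
passed to $\DEF(\cdot,C)$ is at most $u^k\le w+\delta_k$. By
Lemma~\ref{lem:peel},
\[
w\le u^{k+1}\le F(u^k)\le\bestExit^w(Z)+\delta_k\quad\text{on }Z.
\]
Since $\delta_k\to0$, this contradicts the choice of $Z$. Hence $w=v$.

If $u^{k+1}=u^k$, then the constant sequence $u^k,u^k,\dots$ also satisfies
the hypothesis, so its limit $u^k$ is $v$. \qed
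\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main}.}
The valuation $U^0$ is inductive, and so is every $U^k$ by~\eqref{eq:F}. Apply
Proposition~\ref{prop:conv}. \qed

\begin{remark}\label{rem:bisect}
The enumeration of column sets can be avoided. Write $u_c$ for the valuation
that is $\min(u,c)$ on $X$ and $u$ elsewhere. In iteration $k$, replace
$\ex^u_X(s)$ in Algorithm~\ref{alg:deflate}, including in $\bestExit$, by the
least multiple $h(s)$ of $2^{-k}$ among the numbers $c\in[0,1]$ with
$\Pre(u_c)(s)\le c$. These numbers form an interval containing $1$, because
$u_{c+\delta}\le u_c+\delta$. So bisection finds $h(s)$ by solving at most
$k+1$ matrix games.

For $c=\max_{s\in X}h(s)$ we have $\Pre(u_c)\le c$ on $X$, which is all that
Lemma~\ref{lem:sound} needs. The proof of that lemma also shows
$h\le\ex^u_X+2^{-k}$ on $X$. Hence the proof of Lemma~\ref{lem:peel} goes
through with $\delta+2^{-k}$ in place of $\delta$, and $U^k$ still decreases
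to $v$. We do not claim part~1 of Theorem~\ref{thm:main} for this variant, so
it must be run without the test $U^{k+1}=U^k$.
\end{remark}

\section{Correctness Proof for Strategy Iteration}\label{app:si}

\noindent\emph{Proof of Theorem~\ref{thm:si}.}
Fixing a strategy $\sigma$ gives a game in which $\pS$ has one move per state.
The argument of Section~\ref{sec:lower}, applied to that game, shows that
$v_\sigma$ is the least valuation $u$ with
\begin{equation}\label{eq:cert}
u(s,a,\sigma)\le u(s)\quad\text{for all }s,a.
\end{equation}
In particular, $u^k=v_{\sigma^k}$ is inductive. By~\eqref{eq:F}, $f^k$ is
inductive and $f^k\le u^k$.

We check that $f^k$ satisfies~\eqref{eq:cert} for $\sigma^{k+1}$. If
$f^k(s)<u^k(s)$, then
$f^k(s,a,\sigma^{k+1})\le\Pre(f^k)(s)\le f^k(s)$. Otherwise the strategy is
unchanged at $s$, and
\[
f^k(s,a,\sigma^{k+1})\le u^k(s,a,\sigma^k)\le u^k(s)=f^k(s).
\]
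Hence $u^{k+1}\le f^k=F(u^k)$. By Proposition~\ref{prop:conv}, $u^k$ decreases
to $v$, and $\sigma^{k+1}=\sigma^k$ implies $u^k=v$.

Finally, let a subsequence of $(\sigma^k)$ converge to $\sigma^*$. Passing to
the limit in $u^k(s,a,\sigma^k)\le u^k(s)$ shows that $v$
satisfies~\eqref{eq:cert} for $\sigma^*$. Thus $v_{\sigma^*}\le v$, and
$\sigma^*$ is optimal. \qed

\end{document}
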